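\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Self-triggered Stabilization of Linear Systems with a Fixed Output Quantizer: The Exact Trade-off Between Sampling and Actuation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many output samples and input updates per unit time are needed to stabilize a continuous-time linear plant through a fixed finite-level quantizer, with no zoom, memory or model at the sensor. The plant is unstable, controllable, and observable from each of its pairwise non-proportional outputs, and a bound on its initial state is known. A deterministic self-triggered controller selects real-valued sampling times, each packet carries one output component, and the input is held between updates. It is shown that exponential stabilization with sampling rate $r$ and update rate $a$ is possible if and only if
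\[
h<r\,H\big(\min\{c(a)/r,\,1/2\}\big).
\]
Here $h$ is the sum of the real parts of the unstable poles, $H$ is the binary entropy, and $c(a)$ is the largest rate of output sign changes that the updates can produce. For a single-input single-output plant whose poles have largest imaginary part $\omega$, we prove that $c(a)=a+\omega/\pi$ if there is no zero, and $c(a)=2a+\omega/\pi$ if there is exactly one zero and it is not at the origin. One update per two samples always attains the classical data-rate bound for one-bit packets. If $\omega>0$, a bounded sampling rate suffices as $a\to0$, whereas every sampling schedule fixed in advance needs a rate exponential in $1/a$. If a denial-of-service (DoS) attacker may destroy $d$ packets per unit time and retransmissions may be arbitrarily fast, the condition remains exact with $r-d$ in place of $r$. A numerical example evaluates the thresholds.
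\end{abstract}

\section{Introduction}

A networked control loop consumes resources in three places: the sensor-to-controller (S-C) channel, the controller-to-actuator (C-A) channel, and the encoder at the sensor. Self-triggered control economizes on the first, because the sensor sleeps until a time computed from earlier data \cite{heemels}. The data-rate theorem limits this saving: the S-C channel must carry more than $h$ nats per unit time, where $h$ is the sum of the real parts of the unstable poles \cite{hespanha,nair,tatikonda}. Schemes that reach this limit, including the one-bit scheme of \cite{kostina}, use a dynamic encoder that zooms as in \cite{brockett}. So do the designs for self-triggered sampling in \cite{wakaiki} and for denial-of-service (DoS) attacks in \cite{feng,wci}.

Liu, Wakaiki, Sun, Wang and Chen \cite{source}, building on \cite{liu}, showed that the C-A channel can take over part of the encoder's work. They update the input $\eta$ times per step of the S-C channel, where $\eta$ is the controllability index. A deadbeat controller then keeps the quantization center at the origin, and the sensor needs no copy of the controller. Their encoder still rescales its range by a model-based recursion, and their stability conditions are only sufficient. This raises a basic question. Can actuation replace the encoder's computation entirely, and what is the exact price on the two channels?

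Much is known about sensors with fixed thresholds. Delchamps \cite{delchamps} used the input to extract information from a fixed quantizer. Observability from signs and from threshold crossings was studied in \cite{koplon,wang}, and stabilization from continuously monitored level crossings in \cite{kofman}. More recently, \cite{yuceel} gave sufficient conditions for localizing an unstable system by steering it past a one-bit proximity sensor. With adjustable thresholds, \cite{casini} found how many are needed for first-order plants and gave a sufficient number in general. The closest result in form is \cite{pearson}. It derives a binary-entropy condition for an encoder that sees the full state and may use costly symbols only in a given fraction of its transmissions. To our knowledge, no earlier work gives a necessary and sufficient condition on the sampling and update rates for a fixed quantizer.

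The goal of this paper is to provide that condition. We work in continuous time, so sampling instants are not confined to the grid used in \cite{source}. The idea is that a fixed quantizer can be made to zoom by timing. When the known part of the output passes through zero, choosing the sampling instant amounts to choosing a threshold for the unknown part. Time runs only forward, so each zero crossing supports only a one-directional search. Crossings are therefore a second resource besides samples, and they are supplied by input updates and by the plant's own oscillation.

Under Assumptions \ref{as:plant} and \ref{as:init}, the main contributions are as follows.
\begin{itemize}
\item[\textbf{c1)}] The set of stabilizing pairs of sampling and update rates is determined exactly in terms of the plant's crossing rate (Theorem \ref{thm:main}). One update per two samples attains the one-bit data-rate bound, whatever the controllability index, and no smaller ratio does so for all plants.
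\item[\textbf{c2)}] The crossing rate is bounded for every plant. It is computed exactly for single-input single-output (SISO) plants with no zero, or with one zero off the origin (Theorem \ref{thm:cross}). In contrast to the classical theorem, zeros and stable poles affect the answer.
\item[\textbf{c3)}] For plants with a non-real pole, self-triggered sampling is exponentially more efficient than every time-triggered schedule as the update rate tends to zero (Theorem \ref{thm:tt}).
\item[\textbf{c4)}] The exact condition is extended to DoS attacks with a packet budget, when retransmissions may be arbitrarily fast (Theorem \ref{thm:dos}).
\end{itemize}

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced norm, and logarithms are natural. For $\Sigma\succ0$, let $\cE(\Sigma):=\{\xi:\xi^\top\Sigma^{-1}\xi\le1\}$, and let $v(\Sigma):=(\det\Sigma)^{1/2}$ be the product of the semi-axes of this ellipsoid. For a real piecewise continuous function $f$ on an interval, $S(f)$ is its number of sign changes. This is the largest $m$ such that $f$ takes nonzero values of alternating signs at $m+1$ increasing points of continuity, with $S(0):=0$. Finally,
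\[
H(p):=-p\log p-(1-p)\log(1-p),\qquad W(R,K):=\sum_{i=0}^{K}\binom Ri ,
\]
and $\Psi(r,c):=rH(\min\{c/r,1/2\})$ for $r>0$, with $\Psi(r,c):=0$ for $r\le0$.

\section{Preliminaries and Problem Formulation}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
where $x\in\R^n$, $u\in\R^{n_u}$ and $y\in\R^{n_y}$. Let $C_i$ be the rows of $C$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$ with multiplicity. Put
\[
h(\alpha):=\sum_{j=1}^n\max\{\re\lambda_j+\alpha,0\},\qquad h:=h(0),\qquad \omega:=\max_j|\im\lambda_j|.
\]

\begin{assumption}[Controllability and observability]\label{as:plant}
The matrix $A$ is not Hurwitz, $(A,B)$ is controllable, every pair $(C_i,A)$ is observable, and no two rows of $C$ are proportional.
\end{assumption}

For $n_y=1$, this only asks for a minimal realization that is not already stable.

\begin{assumption}[Initial state bound]\label{as:init}
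The controller knows a number $E>0$ with $\|x(0)\|\le E$.
\end{assumption}

The sensor is a \emph{fixed quantizer} $\mathcal Q$. This is a map from $\R$ to a finite set that is constant on each open interval cut out by finitely many thresholds, and satisfies $\mathcal Q(y)\ne\mathcal Q(y')$ whenever $y<0<y'$. Thus the symbol $\mathcal Q(y)$ certifies one of the statements $y\le0$ and $y\ge0$. A sign comparator is the simplest example.

At a sampling time $s$, the sensor sends $\mathcal Q(y_i(s))$ for one requested index $i$. The list of symbols sent so far is the \emph{record}. A \emph{self-triggered controller} is any deterministic rule that assigns three things to each finite record: the next sampling time (later than the previous one, and possibly infinite), the next index, and a right-continuous piecewise constant input up to that time. An \emph{update} is a discontinuity of $u$. As in \cite{source}, the C-A channel carries real values and the sampling requests reach the sensor reliably. Let $N_s(t)$ and $N_u(t)$ count the samples and the updates in $[0,t]$.

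\begin{definition}\label{def:ach}
Let $r,a,\alpha>0$. The decay rate $\alpha$ is \emph{achievable with rates $(r,a)$} if there are a self-triggered controller and constants $\Omega\ge1$, $\kappa\ge0$ such that
\begin{equation}\label{eq:goal}
\|x(t)\|\le\Omega Ee^{-\alpha t},\qquad N_s(t)\le\kappa+rt,\qquad N_u(t)\le\kappa+at
\end{equation}
for all $t\ge0$ and all $\|x(0)\|\le E$. The plant is \emph{stabilizable with rates $(r,a)$} if some $\alpha>0$ is achievable.
\end{definition}

The answer involves the following open-loop quantity.

\begin{definition}\label{def:cross}
Let $Z(L,k)$ be the largest value of $\sum_iS(y_i)$ on $[0,L]$, over all initial states and all piecewise constant inputs with at most $k$ updates in $(0,L)$. The \emph{crossing rate} is
\[
c(a):=\limsup_{L\to\infty}Z(L,\lfloor aL\rfloor)/L .
\]
\end{definition}

Both quantities are finite by \eqref{eq:Zbound} below. We use three standard facts.

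\begin{lemma}\label{lem:std}
The following statements hold.
\begin{itemize}
\item[s1)] If $R_t/t\to r\ge0$ and $K_t/t\to c\ge0$ as $t\to\infty$, then $t^{-1}\log W(R_t,K_t)\to\Psi(r,c)$.
\item[s2)] {\rm(John \cite{john})} For each convex body $P\subset\R^m$ there are a point $p$ and an ellipsoid $\cF$ centered at the origin with $p+\cF\subset P\subset p+m\cF$.
\item[s3)] {\rm(Deadbeat steering)} Let $(A,B)$ be controllable. For every $\theta\in[1,2]$, any state $x$ can be steered to any state $x'$ in time $\theta$ by $n$ constant input pieces followed by zero input. The trajectory is bounded by a fixed multiple of $\|x\|+\|x'\|$.
\end{itemize}
\end{lemma}

Statement s1) follows from Stirling's formula. Statement s3) holds because zero-order-hold sampling with a sufficiently small period preserves controllability.

\section{Self-triggered Control: DoS-free Case}

We first evaluate the crossing rate. We then construct a controller that turns crossings into information, and show that no controller does better.

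\subsection{Crossing Rate}

The upper bound rests on a Rolle-type inequality for splines with complex exponents. Its proof adapts Voorhoeve's method of tracking the variation of the argument \cite{voorhoeve,khovanskii}.

\begin{lemma}\label{lem:rolle}
Let $\chi$ be a real monic polynomial of degree $n$ whose roots have largest imaginary part $\omega$, and let $1\le\nu\le n$. Divide $[0,L]$ into $k+1$ intervals. Let the real function $w$ solve $\chi(d/dt)w=0$ on each of them, and let $w,\dots,w^{(\nu-2)}$ be continuous on $[0,L]$ (no condition if $\nu=1$). Then
\[
S(w)\le\omega L/\pi+(n-\nu+1)k+n-1 .
\]
\end{lemma}

\begin{proof}
Order the roots $\lambda_j$ by increasing imaginary part, so that $\im\lambda_1=-\omega$ and $\im\lambda_n=\omega$. On each interval define
\[
f_j:=e^{-\lambda_{j+1}t}\prod_{m=1}^{j}\Big(\frac d{dt}-\lambda_m\Big)w,\qquad 0\le j\le n-1 .
\]
Then $f_j'=e^{(\lambda_{j+2}-\lambda_{j+1})t}f_{j+1}$ for $j\le n-2$, and $f_{n-1}$ is piecewise constant.

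Add to $w$ a small multiple $\varepsilon$ of the global solution with initial derivatives $(0,\dots,0,1)$. This does not decrease $S(w)$, and it adds $\varepsilon$ to $f_{n-1}$. We may therefore assume that no $f_j$ vanishes identically on any of the intervals.

For a complex function $f$, let
\[
I(f):=\frac1\pi\int_0^\pi S\big(\im(e^{\ii\varphi}f)\big)\,d\varphi .
\]
Let $I^\circ(f)$ be the same average when only sign changes within the individual intervals are counted. We claim that, for $f=f_j$ and $\lambda\in\mathbb C$,
\begin{equation}\label{eq:frame}
I(e^{\lambda t}f)\le I(f)+|\im\lambda|L/\pi,
\end{equation}
and likewise for $I^\circ$.

On each closed interval, factor out the real zeros of $f$ to write $f=\rho e^{\ii\psi}$ with $\rho$ and $\psi$ real analytic. For almost every $\varphi$, the function $\rho\sin(\psi+\varphi)$ has $S(\rho)+\#\{t:\psi(t)+\varphi\in\pi\mathbb Z\}$ sign changes there. The interval thus contributes $S(\rho)+\pi^{-1}\int|\psi'|$ to both averages. A division point contributes to $I(f)$ the angle between the one-sided limits of $f/|f|$, divided by $\pi$. Multiplication by $e^{\lambda t}$ preserves these angles and $S(\rho)$, and adds $\im\lambda$ to $\psi'$. This proves \eqref{eq:frame}. Since $w$ is real, the same computation with $\psi=\omega t$ gives
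\begin{equation}\label{eq:f0}
I(f_0)=S(w)+\omega L/\pi .
\end{equation}

Put $\ell_j:=(\im\lambda_{j+2}-\im\lambda_{j+1})L/\pi\ge0$. Rolle's theorem gives $S(g)\le S(g')+1$ for a real, continuous, piecewise smooth $g$. Apply it to $\im(e^{\ii\varphi}f_j)$, on all of $[0,L]$ if $j\le\nu-2$ and on each interval otherwise. Together with \eqref{eq:frame}, this yields
\begin{align*}
I(f_j)&\le I(f_{j+1})+1+\ell_j, && 0\le j\le\nu-2,\\
I^\circ(f_j)&\le I^\circ(f_{j+1})+k+1+\ell_j, && \nu-1\le j\le n-2 .
\end{align*}
Moreover, $I(f_{\nu-1})\le I^\circ(f_{\nu-1})+k$, $I^\circ(f_{n-1})=0$ and $\sum_j\ell_j=2\omega L/\pi$. Summing gives
\[
I(f_0)\le2\omega L/\pi+(n-\nu+1)k+n-1,
\]
and \eqref{eq:f0} completes the proof.
\end{proof}

Let $\nu_i\le n$ be the relative degree of $y_i$, that is, the least $\nu$ with $C_iA^{\nu-1}B\neq0$.

\begin{theorem}\label{thm:cross}
Let Assumption \ref{as:plant} hold and let $a>0$.
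\begin{itemize}
\item[s1)] $n_y(a+\omega/\pi)\le c(a)\le\sum_{i=1}^{n_y}\big((n-\nu_i+1)a+\omega/\pi\big)$.
\item[s2)] If the plant is SISO and has no zeros, then $c(a)=a+\omega/\pi$.
\item[s3)] If the plant is SISO and has a zero $\zeta\ne0$, then $c(a)\ge2a+\omega/\pi$. Equality holds if the numerator of its transfer function has degree one.
\end{itemize}
\end{theorem}

\begin{proof}
Between updates, $\dot x$ solves the homogeneous state equation. Hence Lemma \ref{lem:rolle} applies to $w=\dot y_i$, with $\nu=\nu_i$ and $\chi$ the characteristic polynomial of $A$. Since $S(y_i)\le S(\dot y_i)+1$,
\begin{equation}\label{eq:Zbound}
Z(L,k)\le\sum_{i=1}^{n_y}\big(\omega L/\pi+(n-\nu_i+1)k+n\big).
\end{equation}
A minimal SISO plant has $n-\nu_1$ zeros, so this gives all the upper bounds.

For the lower bounds, suppose that for every $k$ some trajectory on $[0,1]$ has at most $k$ updates and at least $mk$ output sign changes in total. Let $v_0$ be an eigenvector for an eigenvalue with imaginary part $\omega$. By observability, $C_iv_0\ne0$ for all $i$. Continue the trajectory by steering to $\re v_0$ at time $2$, which takes $n+1$ updates, and then apply zero input. Each output changes sign at least $\omega(L-2)/\pi-1$ times on $[2,L]$. Taking $k=\lfloor aL\rfloor-n-1$ gives $c(a)\ge ma+n_y\omega/\pi$. It remains to obtain $m=n_y$ in general and $m=2$ in s3).

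By controllability and analyticity, there are $u_0\in\R^{n_u}$ and $0<\varepsilon\le1/(k+1)$ with $b_i:=\int_0^\varepsilon C_ie^{At}Bu_0\,dt\ne0$ for all $i$. Apply $u=(-1)^jM_ju_0$ on $[j\varepsilon,(j+1)\varepsilon)$ for $j=0,\dots,k$. If the positive numbers $M_j$ grow fast enough, then $y_i((j+1)\varepsilon)$ has the sign of $(-1)^jb_i$. This gives $m=n_y$, and proves s1) and s2).

For s3), write $\nu:=\nu_1$ and $b:=CA^{\nu-1}B$. By minimality, $\zeta$ is not an eigenvalue of $A$. The pair
\[
u^*(t):=-\re\big(e^{\zeta t}/\zeta\big),\qquad x^*(t):=-\re\big(e^{\zeta t}(\zeta I-A)^{-1}B/\zeta\big)
\]
is a trajectory with zero output and $\dot u^*(0)=-1$. Let $\phi$ be the $1$-periodic $C^{\nu-1}$ function with zero mean and $\phi^{(\nu)}(\tau)=\tau-\lfloor\tau\rfloor-1/2$. It takes both signs, so it has at least $2k$ sign changes on $[0,k+1]$.

Apply $u=u^*((j+1/2)\varepsilon)$ on $[j\varepsilon,(j+1)\varepsilon)$ for $j=0,\dots,k$. For fixed $k$ and $\varepsilon\to0$, we have $u-u^*=\varepsilon\phi^{(\nu)}(t/\varepsilon)+O(\varepsilon^2)$. Put $\tilde x:=x-x^*$. The rows $C,\dots,CA^{\nu-1}$ are independent, so we can choose $\tilde x(0)=O(\varepsilon^2)$ with
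\[
y^{(j)}(0)=CA^j\tilde x(0)=b\,\varepsilon^{\nu+1-j}\phi^{(j)}(0),\qquad0\le j<\nu .
\]
Then $\tilde x=O(\varepsilon^2)$ on $[0,(k+1)\varepsilon]$, and
\[
y^{(\nu)}=CA^\nu\tilde x+b(u-u^*)=b\,\varepsilon\phi^{(\nu)}(t/\varepsilon)+O(\varepsilon^2).
\]
Integrating $\nu$ times gives $y(\varepsilon\tau)=b\,\varepsilon^{\nu+1}(\phi(\tau)+O(\varepsilon))$ on $[0,k+1]$. For small $\varepsilon$ this gives $m=2$.
\end{proof}

\subsection{Deadbeat Probing Control}

In this subsection, Assumptions \ref{as:plant} and \ref{as:init} hold and $r,a,\alpha>0$ satisfy
\begin{equation}\label{eq:suff}
h(\alpha)<\Psi(r,c(a)).
\end{equation}
The controller works in blocks. In each block it steers the state estimate onto a magnified trajectory with many zero crossings, and samples the output near those crossings.

\subsubsection{Probing trajectory}

For $L>0$, define
\begin{gather*}
T:=L+2+(n+2)/a,\qquad R:=\lfloor rT\rfloor,\qquad K:=Z(L,\lfloor aL\rfloor),\qquad W:=W(R,K),\\
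F:=e^{(A+\alpha I)T},\qquad\Gamma:=\det(I+F^\top F)^{1/2}.
\end{gather*}
The number $\Gamma^2$ is the sum of the squared Frobenius norms of the exterior powers $\wedge^mF$, $0\le m\le n$. The exponential growth rate of $\wedge^mF$ in $T$ is the largest sum of $m$ of the numbers $\re\lambda_j+\alpha$. Hence $T^{-1}\log\Gamma\to h(\alpha)$ as $L\to\infty$. By \eqref{eq:suff} and Lemma \ref{lem:std}\,s1), we can fix $L$ such that
\begin{equation}\label{eq:W}
W\ge(4n)^n\Gamma .
\end{equation}
In particular, $R,K\ge1$.

Let $z$ be a state trajectory on $[0,L]$ that attains $K$, and let $u^z$ be its input. Small perturbations of $z(0)$ preserve its sign changes. The values of $z(0)$ for which some output vanishes on a whole hold interval lie in finitely many hyperplanes. Those for which two outputs vanish at the same instant lie in finitely many locally Lipschitz images of $[0,L]\times\R^{n-2}$, because no two rows of $C$ are proportional. Both sets are null, so we may avoid them.

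The outputs of $z$ are continuous and piecewise analytic. Hence there are times $0<\tau_1<\dots<\tau_K<L$, indices $i_l$ and signs $o_l\in\{\pm1\}$ such that
\[
f_l(\tau):=-o_lC_{i_l}z(\tau)
\]
vanishes at $\tau_l$ and is strictly increasing near $\tau_l$. Define the row vectors $g_l(\theta):=o_lC_{i_l}e^{A(\theta+\tau_l)}$ and the constants
\[
\mu:=\min_{\|\xi\|=1}\ \max_{\theta\in[1,2]}\ \min_{1\le l\le K}|g_l(\theta)\xi|,\qquad
\gamma:=\max_{i}\max_{t\in[0,T]}\|C_ie^{At}\| .
\]
For $\xi\neq0$, each function $\theta\mapsto g_l(\theta)\xi$ is analytic and, by observability, not identically zero. So some $\theta\in[1,2]$ avoids all their zeros. By continuity and compactness, $0<\mu\le\gamma$. Finally, set
\begin{equation}\label{eq:G}
G:=n^nW(\gamma+2)/\mu,\qquad\bar v:=2^{n/2}\,\Gamma\,G^{n^2}.
\end{equation}

\subsubsection{Self-triggering scheme}

We first describe the search abstractly. Given $\theta$, a \emph{question} about a vector $\xi$ is a pair $(l,q)\in\{1,\dots,K\}\times\R$. The answer ``$\le$'' is \emph{valid} if $g_l(\theta)\xi\le q+2$, and the answer ``$\ge$'' is valid if $g_l(\theta)\xi\ge q-2$. The splitting rule below is the Pascal recursion behind enumerative coding \cite{cover} and the egg-drop puzzle \cite{boardman}, applied to volumes.

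\begin{lemma}\label{lem:search}
Let $\Sigma\succeq I$, and let the largest semi-axis $\sigma_1$ of $\cE(\Sigma)$ be at least $G^n$. There are $\theta\in[1,2]$ and an adaptive procedure with at most $R$ questions that has the following properties.
\begin{itemize}
\item[s1)] Every question satisfies $|q|\le\gamma\sigma_1$. If $(l',q')$ follows $(l,q)$, then either $l'>l$, or $l'=l$ and $q'\ge q+4$.
\item[s2)] The procedure returns a point $p$ with $\|p\|\le\sigma_1$ and a matrix $\Sigma'\succeq I$ with
\[
v(\Sigma')\le2^{n/2}(2n)^n\,v(\Sigma)/W .
\]
If $\xi\in\cE(\Sigma)$ and all answers are valid, then $\xi\in p+\cE(\Sigma')$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sigma_1\ge\dots\ge\sigma_n$ be the semi-axes, and put $\sigma_{n+1}:=1$. Since $\sigma_1\ge G^n$, some $m\le n$ satisfies $\sigma_m\ge G\sigma_{m+1}$. Let $V$ be the span of the first $m$ axes, and let $P_0:=\cE(\Sigma)\cap V$. Apply the definition of $\mu$ to a unit vector of $V$. This gives $\theta$ such that the restriction of every $g_l:=g_l(\theta)$ to $V$ has norm at least $\mu$. Volumes below are taken in $V$.

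The procedure maintains a triple $(P,R',K')$, initially $(P_0,R,K)$. While $R',K'\ge1$, it asks the question $(l,q)$ determined by
\[
l=K-K'+1,\qquad\frac{\vol(P\cap\{g_l\le q\})}{\vol P}=\frac{W(R'-1,K'-1)}{W(R',K')}\in(0,1).
\]
After ``$\le$'' it continues with $(P\cap\{g_l\le q\},R'-1,K'-1)$. After ``$\ge$'' it continues with $(P\cap\{g_l\ge q\},R'-1,K')$. Since
\[
W(R',K')=W(R'-1,K'-1)+W(R'-1,K'),
\]
the ratio $\vol P/W(R',K')$ never changes. Also $W(0,K')=W(R',0)=1$. Hence every possible final set $P$ has volume $\vol P_0/W$.

For a final set $P$, take $p$ and $\cF$ from Lemma \ref{lem:std}\,s2). As $P_0$ is symmetric and convex, $\cF\subset P_0$. In coordinates where $P_0$ is the unit ball, the semi-axes of $\cF$ are at most $1$ and their product is at least $1/(n^nW)$. Each of them is therefore at least $1/(n^nW)$. In the original coordinates, $\cF$ contains the ball of $V$ with radius
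\begin{equation}\label{eq:inradius}
\varrho:=\frac{\sigma_m}{n^nW}\ge\frac{(\gamma+2)\sigma_{m+1}}{\mu}\ge1 .
\end{equation}

Every cut meets $P_0$, so $|q|\le\gamma\sigma_1$. Suppose that $(l,q')$ follows $(l,q)$. Then the first answer was ``$\ge$'', and answering ``$\le$'' to the second question leads to a final set inside $\{q\le g_l\le q'\}$. That set contains a ball of radius $\varrho$, so $q'-q\ge2\mu\varrho\ge4$. This proves s1).

Now let $\xi\in\cE(\Sigma)$, and split it orthogonally as $\xi=\xi_V+\xi_\perp$. Then $\xi_V\in P_0$ and $\|\xi_\perp\|\le\sigma_{m+1}$. If the answers are valid, $\xi_V$ violates each recorded inequality by at most $\gamma\sigma_{m+1}+2\le\mu\varrho$. By \eqref{eq:inradius}, the point $p$ satisfies each of them with slack at least $\mu\varrho$. Hence $(p+\xi_V)/2\in P$, and so $\xi_V-p\in2n\cF$.

Let $\Sigma_{\cF}$ be the matrix of $\cF$ on $V$, and let $\Sigma_\perp$ be the restriction of $\Sigma$ to $V^\perp$. Put $\Sigma':=2(4n^2\Sigma_{\cF}\oplus\Sigma_\perp)$. Then $\xi-p\in\cE(\Sigma')$, and $\Sigma'\succeq I$ by \eqref{eq:inradius}. The bound on $v(\Sigma')$ follows from $\vol\cF\le\vol P_0/W$.
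\end{proof}

Questions are converted into sampling times as follows. Choose disjoint closed intervals $J_l\subset(0,L)$, with $\tau_l$ in the interior of $J_l$. Take them so short that $f_l$ is strictly increasing on $J_l$ and
\begin{equation}\label{eq:J}
\bar v\,\big\|o_lC_{i_l}e^{A(\theta+\tau)}-g_l(\theta)\big\|\le1/2\qquad(\tau\in J_l,\ \theta\in[1,2]).
\end{equation}
Choose $\Lambda$ so large that $\Lambda f_l(J_l)\supset[-\gamma\bar v-1,\gamma\bar v+1]$ for all $l$. Choose $\delta>0$ such that every $\Lambda f_l$ is Lipschitz with constant $1/(2\delta)$. For $|q|\le\gamma\bar v$, the \emph{triggering time} $s_l(q)\in J_l$ is defined by
\begin{equation}\label{eq:trigger}
\Lambda f_l(s_l(q))=q .
\end{equation}
The Lipschitz bound gives $s_l(q)+2\delta\in J_l$ and
\begin{equation}\label{eq:window}
|\Lambda f_l(\tau)-q|\le1/2\qquad\text{for }\tau\in[s_l(q),s_l(q)+\delta].
\end{equation}
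If $\sigma_1\le\bar v$, then by Lemma \ref{lem:search}\,s1) the triggering times of successive questions increase by at least $2\delta$. The search can thus be run in real time.

\subsubsection{Stability analysis}

The scheme also tolerates bounded disturbances, so we include them.

\begin{theorem}\label{thm:suff}
Let Assumptions \ref{as:plant} and \ref{as:init} and condition \eqref{eq:suff} hold. Then $\alpha$ is achievable with rates $(r,a)$, and the inter-sampling times are bounded below by a positive constant. More generally, let $\dot x=Ax+Bu+w^x$ and $y=Cx+w^y$, where $\|w^x(t)\|,\|w^y(t)\|\le D$ for a known $D\ge0$. Then the same rates suffice for
\[
\|x(t)\|\le\Omega\,(Ee^{-\alpha t}+D),
\]
with $\Omega$ independent of $E$ and $D$.
\end{theorem}

\begin{proof}
Put
\[
\beta:=\max\Big\{1+\gamma T,\ Te^{\alpha T}\max_{t\in[0,T]}\|e^{At}\|\Big\},\qquad\rho_j:=Ee^{-\alpha jT}+\beta D .
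\]
We construct estimates $\hat x_j$ and matrices $\Sigma_j$ such that
\begin{equation}\label{eq:inv}
\xi_j:=\frac{x(jT)-\hat x_j}{\rho_j}\in\cE(\Sigma_j),\qquad\Sigma_j\succeq I,\qquad v(\Sigma_j)\le\bar v .
\end{equation}
This holds for $j=0$ with $\hat x_0=0$ and $\Sigma_0=I$. Assume it for $j$. The largest semi-axis $\sigma_1$ of $\cE(\Sigma_j)$ is then at most $\bar v$. If $\sigma_1\ge G^n$, take $\theta$ and the procedure from Lemma \ref{lem:search}. Otherwise take $\theta=1$, ask no question, and put $p=0$ and $\Sigma'=\Sigma_j$.

\emph{Input.} On $[jT,(j+1)T]$, let $\hat x$ solve \eqref{eq:plant} from $\hat x(jT)=\hat x_j$. Use Lemma \ref{lem:std}\,s3) to reach $\hat x(jT+\theta)=\rho_j\Lambda z(0)$. Then apply $\rho_j\Lambda u^z$ for $L$ time units, and hold its last value until the block ends. This takes at most $n+2+\lfloor aL\rfloor\le aT$ updates.

\emph{Samples.} To ask $(l,q)$, sample $y_{i_l}$ at time $jT+\theta+\tau$ with $\tau=s_l(q)$. For later use, we allow any $\tau\in[s_l(q),s_l(q)+\delta]$. The disturbances acting in the block change the output by at most $(1+\gamma T)D\le\rho_j$. Therefore
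\[
o_ly_{i_l}/\rho_j=-\Lambda f_l(\tau)+o_lC_{i_l}e^{A(\theta+\tau)}\xi_j+\varepsilon_0=g_l(\theta)\xi_j-q+\varepsilon ,
\]
where $|\varepsilon_0|\le1$, and $|\varepsilon|\le2$ by \eqref{eq:J} and \eqref{eq:window}. The received symbol certifies that this quantity is $\le0$ or that it is $\ge0$. So it gives a valid answer. After at most $R\le rT$ samples, we have $\xi_j\in p+\cE(\Sigma')$.

\emph{Estimate.} Set
\[
\hat x_{j+1}:=\hat x((j+1)T)+\rho_je^{AT}p,\qquad\Sigma_{j+1}:=2(F\Sigma'F^\top+I).
\]
By the choice of $\beta$,
\[
\xi_{j+1}=\frac{\rho_je^{-\alpha T}}{\rho_{j+1}}\big(F(\xi_j-p)+\tilde w\big),\qquad\|\tilde w\|\le1 .
\]
The prefactor lies in $(0,1]$. Comparing support functions shows that $\cE(\Sigma_a)+\cE(\Sigma_b)\subset\cE(2\Sigma_a+2\Sigma_b)$ for any $\Sigma_a,\Sigma_b\succ0$. Hence $\xi_{j+1}\in\cE(\Sigma_{j+1})$, and clearly $\Sigma_{j+1}\succeq I$. Since $\Sigma'\succeq I$,
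\[
\det(F\Sigma'F^\top+I)=\det\Sigma'\cdot\det\big((\Sigma')^{-1}+F^\top F\big)\le\Gamma^2\det\Sigma' ,
\]
so $v(\Sigma_{j+1})\le2^{n/2}\Gamma v(\Sigma')$. If $\sigma_1<G^n$, this is at most $\bar v$ by \eqref{eq:G}. If $\sigma_1\ge G^n$, it is at most $(4n)^n\Gamma v(\Sigma_j)/W\le v(\Sigma_j)$ by \eqref{eq:W}. This proves \eqref{eq:inv} for $j+1$.

\emph{State bound.} On $[jT+\theta,(j+1)T]$, the trajectory $\hat x/\rho_j$ is bounded independently of $j$ and of $\hat x_j$. Also $\|p\|\le\bar v$ and $\rho_j\le e^{\alpha T}\rho_{j+1}$. Hence $\|\hat x_j\|/\rho_j$ is uniformly bounded. By Lemma \ref{lem:std}\,s3), so is $\|\hat x\|/\rho_j$ during steering. Together with \eqref{eq:inv}, this bounds $\|x(t)\|$ on block $j$ by a fixed multiple of $\rho_j$, as required. The rate bounds in \eqref{eq:goal} hold with $\kappa=T\max\{r,a\}$.
\end{proof}

\begin{remark}[Role of self-triggering]
Within a block, the input does not depend on the samples of that block. All adaptation takes place through the times \eqref{eq:trigger}. They do the work that the center and the range do in a dynamic quantizer.
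\end{remark}

\subsection{Exact Rate Region}

The converse starts from the usual volume argument \cite{nair,tatikonda}. Let $U\ne\{0\}$ be the real $A$-invariant subspace belonging to the eigenvalues with $\re\lambda_j>-\alpha$. For a given controller, let $X$ be the set of $x(0)\in U$ with $\|x(0)\|\le E$ for which no sampled output is exactly zero. Let $M(t)$ be the number of records that initial states in $X$ produce on $[0,t]$.

\begin{lemma}\label{lem:vol}
Let Assumptions \ref{as:plant} and \ref{as:init} hold, and let the controller satisfy \eqref{eq:goal}. Then $(2\Omega)^{-n}e^{h(\alpha)t}\le M(t)<\infty$ for all $t\ge0$. Moreover, there is a time $t_0$ after which every symbol is determined by the sign of the sampled output.
\end{lemma}

\begin{proof}
The bound on $N_s(t)$ makes $M(t)$ finite. Given a finite record, the next sampled output is an affine function of $x(0)$. By observability, it is not constant on $U$. There are countably many finite records, so $X$ has full measure in the ball of $U$ with radius $E$.

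Initial states with the same record on $[0,t]$ receive the same input on $[0,t]$. By \eqref{eq:goal}, the map $e^{(A+\alpha I)t}$ sends each such class into a ball of $U$ with radius $2\Omega E$. Its determinant on $U$ is $e^{h(\alpha)t}$. Comparing volumes gives the lower bound.

Finally, \eqref{eq:goal} gives $t_0$ such that, for $t>t_0$, all outputs are smaller in modulus than every nonzero threshold of $\mathcal Q$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:plant} and \ref{as:init} hold, let $\mathcal Q$ be any fixed quantizer, and let $r,a>0$. The plant \eqref{eq:plant} is stabilizable with rates $(r,a)$ if and only if
\begin{equation}\label{eq:main}
h<\Psi(r,c(a)).
\end{equation}
More precisely, a decay rate $\alpha>0$ is achievable if $h(\alpha)<\Psi(r,c(a))$, and only if $h(\alpha)\le\Psi(r,c(a))$.
\end{theorem}

\begin{proof}
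Sufficiency for a given $\alpha$ is Theorem \ref{thm:suff}. Conversely, let a controller satisfy \eqref{eq:goal}, and consider $x(0)\in X$. Call a sample in $(t_0,t]$ a \emph{flip} if its sign differs from that of the previous sample of the same output in $(t_0,t]$. There are at most $R_t:=\lfloor\kappa+rt\rfloor$ samples, and at most $K_t:=Z(t,\lfloor\kappa+at\rfloor)$ flips. With $t':=t+\kappa/a$, we have $K_t\le Z(t',\lfloor at'\rfloor)$. Hence $\limsup_{t\to\infty}K_t/t\le c(a)$.

The record so far determines which output is sampled next. The record on $[0,t]$ can therefore be rebuilt, symbol by symbol, from four items: the record on $[0,t_0]$, the number of later samples, the first later sign of each output, and the positions of the flips. Thus
\begin{equation}\label{eq:count}
M(t)\le M(t_0)\,(R_t+1)\,2^{n_y}\,W(R_t,K_t).
\end{equation}
Lemmas \ref{lem:vol} and \ref{lem:std}\,s1) now give $h(\alpha)\le\Psi(r,c(a))$.

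Since $A$ is not Hurwitz, $h(\alpha)$ is continuous and strictly increasing for $\alpha\ge0$. The equivalence with \eqref{eq:main} follows.
\end{proof}

\begin{remark}[Connection with \cite{source}]
If $a\ge r/2$, then $c(a)\ge r/2$ by Theorem \ref{thm:cross}, and \eqref{eq:main} becomes $h<r\log2$. This is the classical bound for one-bit packets and an arbitrary encoder. So half an update per sample replaces the whole encoder, whereas the deadbeat design of \cite{source} schedules at least $\eta$ updates per sample and keeps the zoom. The ratio $1/2$ cannot be lowered in general. For SISO plants with real poles and no zeros, $c(a)=a$, and $\Psi(r,a)<r\log2$ whenever $a<r/2$. Note also that the number of levels of $\mathcal Q$ does not appear in \eqref{eq:main}.
\end{remark}

\subsection{Comparison with Time-triggered Sampling}

Call a controller \emph{time-triggered} if its sampling times and output indices do not depend on the record. The schedule may be aperiodic, and the times and values of the updates may still use feedback.

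\begin{theorem}\label{thm:tt}
Let Assumptions \ref{as:plant} and \ref{as:init} hold.
\begin{itemize}
\item[s1)] If a time-triggered controller stabilizes the plant with rates $(r,a)$, then
\begin{equation}\label{eq:tt}
r\ge a\Big(\exp\frac{h-a}{(n+1)a}-1\Big).
\end{equation}
\item[s2)] If $\omega>0$ and $r_0:=(2\omega/\pi)e^{\pi h/\omega}$, then the plant is stabilizable by a self-triggered controller with rates $(r_0,a)$ for every $a>0$.
\end{itemize}
\end{theorem}

\begin{proof}
For s1), fix a record on $[0,t_0]$, and let $R_t:=\lfloor\kappa+rt\rfloor$ and $k:=\lfloor\kappa+at\rfloor+1$. The updates divide $(t_0,t]$ into at most $k$ intervals, open on the left and closed on the right. Let $m_1,\dots,m_k$ be the numbers of samples in them, padded with zeros. The number of such tuples is at most
\[
\binom{R_t+k}{k}\le e^k(1+R_t/k)^k .
\]

Fix a tuple, an index $j$ with $m_j\ge1$, and the record preceding the $j$-th interval. This record determines the input up to the first sample of the interval. The input then keeps its value until the last of the $m_j$ samples. The sampling times and indices are fixed in advance, so the $m_j$ sampled outputs are fixed affine functions of $x(0)$. An arrangement of $m_j$ hyperplanes in $\R^n$ has at most $(m_j+1)^n$ regions, which bounds the number of sign patterns.

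By the inequality of arithmetic and geometric means, $\prod_j(m_j+1)\le(1+R_t/k)^k$. Hence
\[
M(t)\le M(t_0)\,e^k(1+R_t/k)^{(n+1)k}.
\]
Lemma \ref{lem:vol} gives $h\le a+(n+1)a\log(1+r/a)$, which is \eqref{eq:tt}.

For s2), put $c_0:=\omega/\pi$. Then $c(a)\ge c_0$ by Theorem \ref{thm:cross}, and $r_0\ge2c_0$. Therefore
\[
\Psi(r_0,c(a))\ge r_0H(c_0/r_0)\ge c_0\log(r_0/c_0)=h+c_0\log2>h,
\]
and Theorem \ref{thm:main} applies.
\end{proof}

If $h>0$ and $\omega>0$, the ratio between the two required sampling rates thus grows at least exponentially in $1/a$. The oscillatory mode may be a stable one.

\section{Self-triggered Control: DoS Case}

\subsection{Denial-of-Service Attack}

An attacker may now destroy packets on the S-C channel. As in the worst case considered in \cite{source}, it knows the triggering mechanism and acts only at sampling times. We therefore charge it per destroyed packet. Let $\Phi_d(t)$ be the number of packets destroyed in $[0,t]$.

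\begin{assumption}[DoS budget]\label{as:dos}
There are constants $\kappa_d,d\ge0$ such that $\Phi_d(t)\le\kappa_d+dt$ for all $t\ge0$.
\end{assumption}

The controller detects each loss, since it requested the sample, and enters a loss mark in the record. The count $N_s$ includes destroyed packets. In Definition \ref{def:ach}, we now require \eqref{eq:goal} for every attack that satisfies Assumption \ref{as:dos}.

\subsection{Resilient Control}

\begin{theorem}\label{thm:dos}
Let Assumptions \ref{as:plant}, \ref{as:init} and \ref{as:dos} hold, and let $r,a>0$. The plant \eqref{eq:plant} is stabilizable with rates $(r,a)$ if and only if
\[
h<\Psi(r-d,c(a)).
\]
A decay rate $\alpha>0$ is achievable if $h(\alpha)<\Psi(r-d,c(a))$, and only if $h(\alpha)\le\Psi(r-d,c(a))$.
\end{theorem}

\begin{proof}
Suppose that $h(\alpha)<\Psi(r-d,c(a))$, so that $r>d$. Use the controller of Theorem \ref{thm:suff} for the rates $(r-d,a)$. Attempt a question scheduled for time $s$ at the times $s+\delta(1-2^{-m})$, $m=0,1,\dots$, until a packet arrives. Only finitely many packets can be destroyed in bounded time, so one arrives within $[s,s+\delta]$. The proof of Theorem \ref{thm:suff} allows this delay, and the next question is not due before $s+2\delta$. The state bound and the update count are unchanged, and
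\[
N_s(t)\le(r-d)(T+t)+\kappa_d+dt=(r-d)T+\kappa_d+rt .
\]

Conversely, let a controller satisfy \eqref{eq:goal}. Consider the attack that destroys the packet sent at time $s$ whenever the number of losses, including this one, is at most $ds$. It satisfies Assumption \ref{as:dos}. If a packet is received at time $s$, then $\Phi_d(s)>ds-1$, so at most $\kappa+1+(r-d)s$ packets are received in $[0,s]$. Applying this to the last reception in $[0,t]$ shows that at most
\[
R_t:=\lfloor\kappa+1+\max\{r-d,0\}\,t\rfloor
\]
packets are received in $[0,t]$.

The attack is a function of the record. Hence the proof of Lemma \ref{lem:vol} applies unchanged, and the received symbols determine the loss marks. Define flips among the received samples only. Then \eqref{eq:count} holds with the new $R_t$, and so $h(\alpha)\le\Psi(r-d,c(a))$. The statement on stabilizability follows as in Theorem \ref{thm:main}.
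\end{proof}

\begin{remark}[Scope of the attack model]
The sensor needs no acknowledgment, because it has no state to synchronize. During a long burst of losses, however, the retransmissions come arbitrarily close together. Theorem \ref{thm:dos} does not cover a minimum retransmission time, or a jammer that is charged per unit time.
\end{remark}

\section{Numerical Example}

Consider three SISO plants of order three:
\[
\Pi_1=\frac1{(s-1)(s+2)^2},\qquad
\Pi_2=\frac{s+3}{(s-1)(s+2)^2},\qquad
\Pi_3=\frac1{(s-1)((s+2)^2+4)} .
\]
All have $h=1$, so the classical data-rate theorem gives each the same one-bit threshold $1/\log2\approx1.443$. By Theorem \ref{thm:cross}, their crossing rates are $a$, $2a$ and $a+2/\pi$, respectively.

Table \ref{tab:r} lists the solutions $r^*$ of $\Psi(r^*,c(a))=1$. By Theorem \ref{thm:main}, stabilization through a fixed quantizer is possible exactly when $r>r^*$. Under Assumption \ref{as:dos}, it is possible exactly when $r>r^*+d$. The entries are evaluations of the formulas, not simulation results.

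\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
 & $a=0.2$ & $a=0.1$ & $a=0.01$\\\hline
$\Pi_1$ & $11.02$ & $810.4$ & $9.9\times10^{40}$\\
$\Pi_2$ & $1.996$ & $11.02$ & $3.8\times10^{19}$\\
$\Pi_3$ & $1.443$ & $1.443$ & $1.456$
\end{tabular}
\caption{Critical sampling rate $r^*$ for three update rates.}\label{tab:r}
\end{table}

The zero of $\Pi_2$ is worth exactly a doubling of the update rate. The damped oscillation of $\Pi_3$ is worth much more, since $r^*$ tends to about $1.460$ as $a\to0$. This gain depends on self-triggering. For $\Pi_3$ with $a=0.01$, a self-triggered controller can use $r=1.46$, while by \eqref{eq:tt} every time-triggered controller needs $r>5\times10^8$.

\section{Conclusions}

This paper characterized the sampling and update rates at which a continuous-time linear plant satisfying Assumptions \ref{as:plant} and \ref{as:init} can be stabilized through a fixed quantizer. The answer depends on the plant only through the sum $h$ and the crossing rate. Deadbeat probing with self-triggered sampling attains every stabilizing pair of rates. For plants with $h>0$ and a non-real pole, it is exponentially more efficient than time-triggered sampling at low update rates. A DoS attacker with a packet budget raises the required sampling rate by exactly its own rate, provided that retransmissions may be arbitrarily fast.

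Several questions remain open. The crossing rate has only been bounded for SISO plants with two or more zeros and for general multivariable plants. If one packet carries all output components, condition \eqref{eq:main} remains sufficient, but we have not shown it to be necessary. Finally, the construction uses large probing signals and does not optimize the overshoot $\Omega$. Finding the rate region under a prescribed overshoot or clock resolution is a natural next step.

\end{document}
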